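# A Sharp Kernel Condition for Finite Termination of the Explicit Cutting Plane Method on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic programs over the nonnegative measures on a compact metric space, with a compact family of linear inequality constraints. Wu's explicit cutting plane algorithm adds any sufficiently violated point and discards every point of zero weight. Its finite termination was proved for smooth data on intervals under seven hypotheses on the iterates. We show, for continuous data, that two of them suffice, namely strict decrease and boundedness, provided that the kernel annihilates no finitely supported measure with weights of both signs. Every strictly positive definite kernel has this property. For such kernels strict decrease is not needed either, if nothing is discarded at steps that leave the value unchanged. On a space without isolated points the kernel condition is also necessary: every other positive semi-definite kernel admits an instance with an infinite, bounded, strictly decreasing run whose limit value is not optimal.

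**AMS subject classifications:** 90C20, 90C34, 90C48

**Key words:** Quadratic programming on measure spaces, Cutting plane method, Constraint dropping, Finite termination, Positive definite kernels

## 1. Introduction

Throughout the paper $X$ and $Y$ are nonempty compact metric spaces, and $d$ denotes either metric. We write $C(X)$ for the continuous real functions on $X$, $M(X)$ for the finite signed Borel measures, $M^+(X)$ for the nonnegative ones, and $\varepsilon_s$ for the unit mass at $s$. The data are continuous functions $\phi$ on $X\times Y$, $g$ on $Y$, $h$ on $X$ and $f$ on $X\times X$. The kernel $f$ is always symmetric and positive semi-definite, so that
$$\langle\mu,\mu'\rangle_f=\int_X\int_X f(s,t)\,d\mu(s)\,d\mu'(t)$$
defines a seminorm $\|\cdot\|_f$ on $M(X)$. Put $F\mu(s)=\int_X f(s,t)\,d\mu(t)$ and
$$P(\mu)=\tfrac12\|\mu\|_f^2+\int_X h\,d\mu,\qquad r_\mu(y)=\int_X\phi(s,y)\,d\mu(s)-g(y),$$
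$$p_{\mu,\nu}(s)=\int_Y\phi(s,y)\,d\nu(y)-F\mu(s)-h(s).$$
The continuous quadratic program and its dual read as follows.

**CQP**
$$\text{Minimize } P(\mu)\quad\text{subject to } r_\mu\ge0\text{ on }Y,\quad \mu\in M^+(X).\tag{1}$$

**DCQP**
$$\text{Maximize } -\tfrac12\|\mu\|_f^2+\int_Y g\,d\nu\quad\text{subject to } p_{\mu,\nu}\le0\text{ on }X,\quad \mu\in M(X),\ \nu\in M^+(Y).\tag{2}$$

The optimal value of (1) is denoted by $V(CQP)$. For $f=0$, (1) is the general capacity problem [8].

Wu [16] proposed an explicit cutting plane algorithm for CQP, recalled in Section 2 as Algorithm W. Its $k$th iteration solves (1) on a finite set $T_k$, which gives a measure $\mu^k$, a multiplier $\nu^k$ and a value $V_k$. It then discards the points of zero weight and adds any point at which the constraint in (2) is violated by more than a tolerance $\delta>0$. The main result of [16], Theorem 3.4, says that the algorithm stops if $X$ and $Y$ are intervals, the data are $C^\infty$, and the iterates satisfy seven hypotheses. The first two are

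**(A1)** $V_{k+1}<V_k$ for all $k$;

**(A2)** $\sup_k\,\big(\mu^k(X)+\nu^k(Y)\big)<\infty$.

The other five are a lower bound on the atoms of $\nu^k$ (A3), lower bounds on certain determinants (A4), the requirement that the entering points approach the current support (A5), a regularity assumption (RA) on $r_{\mu^k}$, and a margin condition (b) at the discarded points.

The study of constraint dropping goes back to [2, 10, 15]. Later exchange methods that discard all inactive constraints rely on strict or strong convexity of the program being cut, or obtain it by regularization [11, 12, 17]. Here that program is DCQP. Its objective is linear in $\nu$ whatever $f$ may be, so those arguments do not apply. Convergence rates are known for exchange and conditional gradient methods on measures [1, 3, 4, 5, 13], but they concern norm-regularized problems rather than the constraint system (1). To our knowledge it was not known which kernels make (A1) and (A2) sufficient, or even whether the Gaussian kernel does.

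Call $\sigma\in M(X)$ a *null measure* if it is finitely supported and $\|\sigma\|_f=0$.

**Condition S.** No null measure has both a positive and a negative weight.

Condition S holds if $f$ is strictly positive definite, that is, if $(f(s_i,s_j))$ is nonsingular for all distinct $s_1,\dots,s_m$. It also holds for $\min(s,t)$ on $[0,1]$, whose null measures are the multiples of $\varepsilon_0$.

Section 2 describes the algorithms. In Section 3 we prove that, under Condition S, (A1) and (A2) imply finite termination for all continuous data on compact metric spaces (Theorem 3.2). Under the same condition, a safeguard without any threshold removes (A1), and conditions on the data then remove (A2) (Corollary 3.3). Theorem 3.5 gives further criteria that are valid for every positive semi-definite kernel and contain [16, Theorem 3.4]. In Section 4 we show that Condition S is necessary for Theorem 3.2 when $X$ has no isolated points. Examples there show that the unmodified algorithm needs (A1), and that the finite runs on a single instance can be arbitrarily long. As in [16], all subproblems are solved exactly.

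## 2. Explicit algorithms for CQP

For a finite set $T\subset X$, let $(QSIP_T)$ be CQP restricted to measures supported in $T$. A *Kuhn–Tucker pair for $T$* consists of $\mu\in M^+(X)$, supported in $T$, and $\nu\in M^+(Y)$ such that
$$r_\mu\ge0\text{ on }Y,\qquad \int r_\mu\,d\nu=0,\qquad p_{\mu,\nu}\le0\text{ on }T,\qquad \int p_{\mu,\nu}\,d\mu=0.\tag{3}$$
These are conditions (10)–(13) of [16]. They express that $(QSIP_T)$ and its dual have been solved with no gap, and they imply that $p_{\mu,\nu}=0$ on the support of $\mu$.

**Algorithm W:**

Step 1. Fix $\delta>0$, choose a finite set $T_1\subset X$, and put $k=1$.

Step 2. Compute a Kuhn–Tucker pair $(\mu^k,\nu^k)$ for $T_k$. Write $V_k=P(\mu^k)$, $p_k=p_{\mu^k,\nu^k}$, $r_k=r_{\mu^k}$ and $E_k=\operatorname{supp}\mu^k$.

Step 3. If $p_k\le\delta$ on $X$, stop. Otherwise pick any $x_k$ with $p_k(x_k)>\delta$.

Step 4. Put $R_k=E_k$ and $T_{k+1}=R_k\cup\{x_k\}$. Increase $k$ by one and return to Step 2.

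This is Algorithm 2 of [16], where $T_1$ is a single point. The following variant uses a safeguard against cycling that is familiar from finite linear programming. It also allows a fixed set $T_0\subset T_1$, possibly empty, to be protected.

**Algorithm W′:** Proceed as in Algorithm W, but in Step 4 put $R_k=E_k\cup T_0$ if $k=1$ or $V_k<V_{k-1}$, and $R_k=T_k$ otherwise.

More generally, a *run* is any sequence generated by Steps 1–4 with arbitrary sets $R_k$ satisfying $E_k\subset R_k\subset T_k$. As in [16], the existence of the pairs in Step 2 is presupposed. Lemma 2.4 gives conditions that guarantee it.

Our first lemma is a form of [16, Theorem 3.1] in which the second measure is arbitrary.

**LEMMA 2.1.** *Let $(\mu,\nu)$ be a Kuhn–Tucker pair for $T$. For every $\tilde\mu\in M(X)$,*
$$P(\tilde\mu)-P(\mu)=-\int p_{\mu,\nu}\,d\tilde\mu+\int r_{\tilde\mu}\,d\nu+\tfrac12\|\tilde\mu-\mu\|_f^2.\tag{4}$$
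*If $\tilde\mu$ is feasible for $(QSIP_T)$, all three terms on the right are nonnegative.*

*Proof.* We have $P(\tilde\mu)-P(\mu)=\int(F\mu+h)\,d(\tilde\mu-\mu)+\frac12\|\tilde\mu-\mu\|_f^2$. By the definition of $p_{\mu,\nu}$, the integral equals
$$\int(r_{\tilde\mu}-r_\mu)\,d\nu-\int p_{\mu,\nu}\,d(\tilde\mu-\mu).$$
Both assertions now follow from (3). □

In particular $\mu^k$ solves $(QSIP_{T_k})$. Since $E_k\subset T_{k+1}$, the values $V_k$ of any run are nonincreasing.

Convergence of measures will always mean weak\* convergence. Closed balls in $M(X)$ and $M(Y)$ are compact and metrizable in this topology.

**LEMMA 2.2.** *Let $(\mu_n,\nu_n)$ be a bounded sequence converging to $(\mu,\nu)$. Then $p_{\mu_n,\nu_n}\to p_{\mu,\nu}$ and $r_{\mu_n}\to r_\mu$ uniformly, and $P(\mu_n)\to P(\mu)$. If $(\mu_n,\nu_n)$ is a Kuhn–Tucker pair for $\{t_{1,n},\dots,t_{m,n}\}$ and $t_{i,n}\to t_i$, then $(\mu,\nu)$ is a Kuhn–Tucker pair for $T=\{t_1,\dots,t_m\}$.*

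*Proof.* The sequences $F\mu_n$, $p_{\mu_n,\nu_n}$ and $r_{\mu_n}$ are equicontinuous and converge pointwise, hence uniformly. Their integrals against $\mu_n$ or $\nu_n$ therefore converge. This gives the convergence of $P(\mu_n)$ and lets us pass to the limit in (3). Finally $\int d(s,T)\,d\mu=\lim\int d(s,T)\,d\mu_n=0$, so $\mu$ is supported in $T$. □

The *entry time* of a point $s\in T_k$ is the least $e$ such that $s\in T_i$ for all $e\le i\le k$. If $e>1$, then $s=x_{e-1}$. The next lemma is the classical compactness argument for cutting planes [7].

**LEMMA 2.3.** *For a run satisfying (A2) there is $\rho>0$ such that $d(x_k,T_k)\ge\rho$ for all $k$. Moreover, $\sup_k|T_k|<\infty$.*

*Proof.* By (A2) the functions $p_k$ are uniformly equicontinuous. Choose $\rho$ so that $d(s,t)<\rho$ implies $|p_k(s)-p_k(t)|<\delta$ for all $k$. The first claim follows because $p_k\le0$ on $T_k$ and $p_k(x_k)>\delta$. Consequently the points of $T_k$ with entry time greater than 1 are at mutual distance at least $\rho$. Their number is bounded because $X$ is compact. □

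**LEMMA 2.4.** *Assume that $P(\mu)\to\infty$ as $\mu(X)\to\infty$ in $M^+(X)$, as is the case if $h>0$ or $f>0$ everywhere. Assume also one of the following:*

*(a) $g>0$ on $Y$, and $T_1$ supports a feasible measure;*

*(b) every $T_k$ contains a fixed set $T_0$ that supports a measure $\bar\mu\ge0$ with $r_{\bar\mu}>0$ on $Y$.*

*Then Step 2 can always be carried out, and every run satisfies (A2).*

*Proof.* Each subproblem is feasible, since $\mu^{k-1}$ is supported in $T_k$ for $k>1$. By the growth assumption it has a solution, and since $V_k\le V_1$ the masses $\mu^k(X)$ are bounded.

Put $\tilde\mu=2\mu^k$ in case (a), so that $r_{\tilde\mu}=2r_k+g\ge g$, and put $\tilde\mu=\bar\mu$ in case (b). In both cases $\tilde\mu$ is supported in $T_k$ and $r_{\tilde\mu}\ge c$ for some $c>0$ independent of $k$. A solvable convex program with a strictly feasible point has a Lagrange multiplier in the dual of the constraint space [9, Section 8.3]. Here this space is $C(Y)$, and we obtain (3). For any such multiplier, (4) gives $c\,\nu^k(Y)\le P(\tilde\mu)-V_k$, and the right side is bounded. □

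## 3. Finite termination

The usual way to prove termination is to bound $V_k-V_{k+1}$ from below. Examples 4.2 and 4.3 show that no positive bound in terms of the data exists here. We examine instead a cluster point of least mass and go back to the iteration at which its youngest atom entered.

**THEOREM 3.1.** *Consider an infinite run that satisfies (A2) and whose values $V_k$ are not eventually constant. Then, for some finite $T\subset X$, the program $(QSIP_T)$ has two optimal solutions $\mu'$ and $\mu''$ whose difference is a null measure with weights of both signs.*

*If $R_k=E_k$ for all $k$, then in addition there are indices $j_n\to\infty$ such that*
$$\lim_n\int r_{\mu'}\,d\nu^{j_n}=0,\qquad \lim_n\int r_{\mu''}\,d\nu^{j_n+1}=0,\qquad \lim_n\int r_{\mu''}\,d\nu^{j_n}>0.\tag{5}$$

*Proof.* By (A2) the limit $V_\infty=\lim V_k$ is finite, and by hypothesis
$$V_k>V_\infty\quad\text{for all }k.\tag{6}$$
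The set $\mathcal K$ of cluster points of $(\mu^k)$ is nonempty and compact. By Lemma 2.2 its members are feasible and have value $V_\infty$. Choose $\mu''\in\mathcal K$ of least total mass, and indices $k_n\to\infty$ with $\mu^{k_n}\to\mu''$.

By Lemma 2.3 we may assume that $|T_{k_n}|=m$ for all $n$. List the points of $T_{k_n}$ as $s_{1,n},\dots,s_{m,n}$, with entry times $e_{1,n}\le\dots\le e_{m,n}$. After passing to a subsequence, $s_{i,n}\to s_i$ and $\mu^{k_n}(\{s_{i,n}\})\to w_i$ for each $i$, so that $\mu''=\sum_i w_i\varepsilon_{s_i}$. Only finitely many points can have a given entry time. We may therefore also assume, for each $i$, that either $e_{i,n}\to\infty$, or both $e_{i,n}$ and $s_{i,n}$ are independent of $n$.

Suppose that the second alternative holds whenever $w_i>0$. Then $\mu''$ is feasible for $(QSIP_{T_{k_n}})$, so $V_{k_n}\le P(\mu'')=V_\infty$, contrary to (6). Hence some $w_i$ is positive, and the largest index $q$ with $w_q>0$ satisfies $e_{q,n}\to\infty$. Put $j_n=e_{q,n}-1$. By the definition of entry times, for large $n$,
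$$s_{q,n}=x_{j_n},\qquad s_{1,n},\dots,s_{q-1,n}\in R_{j_n}.\tag{7}$$

Pass to a further subsequence along which the sets $T_{j_n}$ and $T_{j_n+1}$ have constant sizes and converge point by point, and
$$(\mu^{j_n},\nu^{j_n})\to(\mu',\nu'),\qquad(\mu^{j_n+1},\nu^{j_n+1})\to(\mu^+,\nu^+).$$
Let $T$ be the limit of $T_{j_n+1}$. By Lemma 2.2, $(\mu^+,\nu^+)$ is a Kuhn–Tucker pair for $T$, and $(\mu',\nu')$ is one for the limit of $T_{j_n}$. Both $\mu'$ and $\mu^+$ belong to $\mathcal K$.

The measure $\mu'$ is supported in $T$ because $E_{j_n}\subset T_{j_n+1}$. So is $\mu''=\sum_{i\le q}w_i\varepsilon_{s_i}$, by (7). Both are feasible and have the same value as $\mu^+$, so both solve $(QSIP_T)$. Apply (4) at $(\mu^+,\nu^+)$ to each of them. The left side is zero, so all three terms on the right vanish. Therefore
$$\|\mu''-\mu'\|_f\le\|\mu''-\mu^+\|_f+\|\mu'-\mu^+\|_f=0,\qquad\int r_{\mu''}\,d\nu^+=0.\tag{8}$$

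Write $p'=p_{\mu',\nu'}$. By (7) and uniform convergence, $p'(s_q)\ge\delta$. Since $p'$ vanishes on the support of $\mu'$, we get $\mu'(\{s_q\})=0<\mu''(\{s_q\})$. Thus the null measure $\mu''-\mu'$ has a positive weight. Its total mass is at most zero by the choice of $\mu''$, so it also has a negative weight.

Finally, suppose that $R_k=E_k$ for all $k$. Then (7) gives $p'(s_i)=0$ for $i<q$. Applying (4) at $(\mu',\nu')$ to $\mu''$ and using (8), we obtain
$$\int r_{\mu''}\,d\nu'=\int p'\,d\mu''=w_q\,p'(s_q)>0.$$
Together with $\int r_{\mu'}\,d\nu'=0$ and (8), this proves (5). □

We can now prove the main result.

**THEOREM 3.2.** *Let $f$ satisfy Condition S. For any $Y$, any continuous $\phi,g,h$ and any $\delta>0$:*

*(a) every run of Algorithm W that satisfies (A1) and (A2) is finite;*

*(b) every run of Algorithm W′ that satisfies (A2) is finite.*

*Proof.* By Theorem 3.1 and Condition S, the values of an infinite run satisfying (A2) are eventually constant. In case (a) this contradicts (A1). In case (b) it means that from some iteration on no point is discarded. Since $x_k\notin T_k$, the size of $T_k$ then tends to infinity, contrary to Lemma 2.3. □

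The next statement makes no assumption on the iterates.

**COROLLARY 3.3.** *Under Condition S and the hypotheses of Lemma 2.4, Algorithm W′ is well defined and stops. Its last measure $\mu^k$ is feasible for CQP, and $P(\mu^k)\le P(\mu)+\delta\mu(X)$ for every feasible $\mu$.*

*Proof.* Combine Lemma 2.4 and Theorem 3.2(b). The inequality follows from (4), since $p_k\le\delta$ on $X$ at the last iteration. □

For example, the corollary covers every strictly feasible CQP with a Gaussian kernel on a compact subset of $\mathbb R^n$. Indeed, by Lemma 2.2 a strictly feasible measure can be approximated by a finitely supported one that is still strictly feasible, and we take $T_0=T_1$ to be its support.

We also obtain convergence to the optimum at zero tolerance. The corresponding result [16, Theorem 2.1] concerns the algorithm that discards nothing.

**COROLLARY 3.4.** *Let $f$ satisfy Condition S and fix $\theta\in(0,1]$. Apply Algorithm W′ with $\delta=0$, choosing $x_k$ so that $p_k(x_k)\ge\theta\max_Xp_k$, and assume (A2). Then either the algorithm stops at an optimal solution of CQP, or $V_k\to V(CQP)$ and every cluster point of $(\mu^k)$ is optimal.*

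*Proof.* By (4), $V_k\le P(\mu)+\mu(X)\max_Xp_k$ for every feasible $\mu$. This settles the case in which the algorithm stops. Otherwise $\inf_kp_k(x_k)=0$, for if not we would have an infinite run with a positive tolerance, contrary to Theorem 3.2(b). Hence $\max_Xp_k\to0$ along a subsequence, and $\lim V_k\le V(CQP)$. The $\mu^k$ are feasible, so equality holds. Lemma 2.2 gives the last assertion. □

Theorem 3.1 also yields criteria for kernels that violate Condition S.

**THEOREM 3.5.** *Let $f$ be any continuous positive semi-definite kernel. A run of Algorithm W that satisfies (A1) and (A2) is finite if one of the following holds.*

*(i) Any two finitely supported feasible measures $\mu',\mu''$ whose difference is a null measure satisfy $r_{\mu'}=r_{\mu''}$.*

*(ii) Each $\nu^k$ has finite support $S_k$. There is $a>0$ such that, for all $k$, the points of $S_k$ have weights at least $a$ and mutual distances at least $a$. For each $\eta>0$ there is $\gamma>0$, independent of $k$, such that $r_k(y)\ge\gamma$ whenever $d(y,S_k)\ge\eta$.*

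*(iii) For all large $k$, $d(x_k,E_k)\le\delta_k$, where $\delta_k\to0$.*

*Proof.* Suppose that the run is infinite. Then (iii) contradicts Lemma 2.3, and (i) contradicts the first and third relations in (5).

Assume (ii). Applying (4) at $(\mu^{k+1},\nu^{k+1})$ to $\mu^k$ gives $\int r_k\,d\nu^{k+1}\le V_k-V_{k+1}$. Hence $r_k\le(V_k-V_{k+1})/a$ on $S_{k+1}$, and this bound tends to zero.

Fix $\eta\in(0,a/2)$. For large $k$, each point of $S_{k+1}$ lies within $\eta$ of exactly one point of $S_k$, and the resulting map $S_{k+1}\to S_k$ is injective. So $|S_k|$ is eventually constant and the map is eventually bijective. It follows that, for every $\eta>0$ and all large $k$, each point of $S_k$ lies within $\eta$ of $S_{k+1}$.

By the second relation in (5) and the bound on the weights, $r_{\mu''}$ tends to zero uniformly on $S_{j_n+1}$. Being uniformly continuous, it also tends to zero uniformly on $S_{j_n}$. In view of (A2), this contradicts the third relation in (5). □

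Condition (iii) is (A5), so Theorem 3.5 contains [16, Theorem 3.4]. The proof shows that (A5) is incompatible with any infinite run satisfying (A2). It is therefore the essential hypothesis to remove.

Condition (ii) follows from (A3) and (RA) when the zeros of $r_k$ are exactly the points of $S_k$, an identification that the proof in [16] also makes. Indeed, by Taylor's formula (RA) bounds $r_k$ below, on a neighborhood of fixed size of each zero, by a fixed multiple of a fixed power of the distance to that zero. It also keeps the other local minima above a fixed positive number. With this identification, (A4), (A5) and (b) can thus be deleted from [16, Theorem 3.4] for every kernel.

## 4. Necessity of the conditions

In the next proof we prescribe the iterates first and then find data that produce them, in the spirit of the interpolation method for worst-case examples [14].

**THEOREM 4.1.** *Suppose that $X$ has no isolated points and that $f$ violates Condition S. Let $\delta>0$ and $Y=[0,1]$. Then there are continuous data $\phi$, $g>0$ and $h>0$ for which Algorithm W has an infinite run with the following properties: $T_1$ is a single point, (A1) and (A2) hold, each $x_k$ is a global maximizer of $p_k$, and $\lim V_k>V(CQP)$.*

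*Proof.* Write a null measure with weights of both signs as $A-B$, where $A,B\in M^+(X)$ are nonzero and have disjoint finite supports. Choose three further distinct points $c_0,c_1,c_2$, and put
$$Z=\operatorname{supp}A\cup\operatorname{supp}B\cup\{c_0,c_1,c_2\},\qquad n=|Z|.$$
Choose $\rho>0$ so that the points of $Z$ are at mutual distance at least $3\rho$. By Tietze's theorem there is a positive $\psi\in C(X)$ that equals $1/A(X)$ within distance $\rho$ of $\operatorname{supp}A$, equals $1/B(X)$ within distance $\rho$ of $\operatorname{supp}B$, and equals 1 at $c_0,c_1,c_2$.

*The measures $\mu^k$.* Let $Q_0=\varepsilon_{c_2}$. For $j\ge1$, form $Q_j$ from $A$ if $j$ is odd and from $B$ if $j$ is even. To do so, move each atom by less than $\rho/j$ to a point that lies neither in $Z$ nor in the support of an earlier $Q_i$. This is possible because $X$ has no isolated points. Since $f$ is continuous and $\|A-B\|_f=0$, the moves can be made so small that
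$$\|Q_j-A\|_f\le2^{-n(j+2)}\qquad(j\ge1).$$
Note that $\int\psi\,dQ_j=1$ for all $j\ge0$.

We divide the iterations into consecutive blocks. Block 0 consists of $k=1$, with $T_1=\{c_2\}$ and $\mu^1=\frac32Q_0$. For $j\ge1$, put $z_0=c_{j\bmod2}$ and let $z_1,\dots,z_m$ be the atoms of $Q_j$. Block $j$ has $m+1$ iterations, in positions $i=0,\dots,m$. If iteration $k$ is in position $i$, put
$$T_k=\operatorname{supp}Q_{j-1}\cup\{z_0,\dots,z_i\},\qquad
\mu^k=\begin{cases}Q_{j-1}+\dfrac{2^{-k}}{i+1}\displaystyle\sum_{b=0}^i\dfrac{\varepsilon_{z_b}}{\psi(z_b)}&\text{if }i<m,\\[3mm](1+2^{-k})\,Q_j&\text{if }i=m.\end{cases}$$
Let $x_k=z_{i+1}$ if $i<m$, and let $x_k=c_{(j+1)\bmod2}$ if $k$ is the last iteration of block $j\ge0$. Then
$$T_{k+1}=\operatorname{supp}\mu^k\cup\{x_k\},\qquad d(x_k,T_k)\ge\rho.\tag{9}$$
An iteration $k$ in block $j$ satisfies $k\le1+nj$. Hence there is a constant $C$ such that, for all $k$,
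$$\int\psi\,d\mu^k=1+2^{-k},\qquad\|\mu^k-A\|_f\le C2^{-k}.\tag{10}$$
In particular the masses $\mu^k(X)$ are bounded.

*The violation functions.* Let $k$ lie in block $j$. The closure of $\bigcup_{i>j}\operatorname{supp}Q_i$ is obtained by adding the supports of $A$ and $B$, so it does not meet $T_k$. Choose $\gamma_k\in(0,\rho]$ not exceeding its distance from $T_k$, and define
$$v_k(s)=\min\{1,d(s,T_k)/\rho\}+2^{-k}\min\{1,d(s,T_k)/\gamma_k\}.$$
The function $v_k$ is nonnegative, vanishes on $T_k$, and attains its maximum $1+2^{-k}$ at $x_k$. The sequence $(v_k)$ is relatively compact in $C(X)$, because the first summands are bounded and uniformly Lipschitz and the second ones tend to zero uniformly.

We claim that, for some $\kappa>0$,
$$\int v_k\,d\mu^l\ge\kappa2^{-k}\qquad\text{whenever }l>k.\tag{11}$$
If $l$ is the last iteration of block $j+1$ or lies in a later block, then $\mu^l\ge Q_i$ for some $i>j$. The integral is then at least $2^{-k}\min\{A(X),B(X)\}$. In the remaining cases $l\le k+2n$, and $\mu^l$ has an atom at distance at least $\rho$ from $T_k$. This atom is $x_k$ if $l$ lies in block $j$, and $c_{(j+1)\bmod2}$ if $l$ lies in block $j+1$. Every atom of $\mu^l$ weighs at least a fixed multiple of $2^{-l}\ge2^{-2n}2^{-k}$, and (11) follows.

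*The data.* For a constant $\lambda$, put
$$h=\lambda\psi-FA,\qquad G_k=F\mu^k+h=\lambda\psi+F(\mu^k-A),\qquad g_k=\int G_k\,d\mu^k.$$
The functions $F(\mu^k-A)$ are uniformly bounded. By (10) we can fix $\lambda$ so large that
$$\lambda\ge C^2,\qquad\lambda>\tfrac12\|A\|_f^2,\qquad h>0,\qquad G_k\ge0,\qquad\lambda/2\le g_k\le2\lambda$$
for all $k$. Take $L>\max\{\delta,2\lambda/\kappa\}$ and put $u_k=Lv_k+G_k$. For all $k$ and $l$,
$$\int u_k\,d\mu^l-g_k=L\int v_k\,d\mu^l+\lambda(2^{-l}-2^{-k})+\langle\mu^k-A,\mu^l-\mu^k\rangle_f.\tag{12}$$
By (10) the last term has modulus at most $C^22^{-k}(2^{-k}+2^{-l})\le\lambda2^{-k}$. So (12) is zero for $l=k$. It is nonnegative for $l<k$, since then $2^{-l}-2^{-k}\ge2^{-k}$. It is also nonnegative for $l>k$, by (11) and $L\kappa>2\lambda$.

The closure $K$ of $\{(u_k,g_k):k\ge1\}$ in $C(X)\times\mathbb R$ is compact. Every nonempty compact metric space is a continuous image of the Cantor set [6, Theorem 4.18]. Take such a map onto $K$ and extend it affinely across the gaps of the Cantor set. This gives a continuous map $y\mapsto(\phi(\cdot,y),g(y))$ on $[0,1]$ whose range contains $K$ and lies in the convex hull of $K$. Thus $\phi$ and $g$ are continuous and $g\ge\lambda/2$. A measure $\mu\in M^+(X)$ is feasible exactly when $\int u_k\,d\mu\ge g_k$ for all $k$.

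*The run.* By (12) every $\mu^l$ is feasible. Choose $y_k$ that is mapped to $(u_k,g_k)$, and put $\nu^k=\varepsilon_{y_k}$. Then $r_k(y_k)=0$ and $p_k=Lv_k$, so $(\mu^k,\nu^k)$ is a Kuhn–Tucker pair for $T_k$. Moreover $p_k(x_k)=\max_Xp_k>\delta$. By (9) we have an infinite run of Algorithm W, and it satisfies (A2). Its values are
$$V_k=\lambda(1+2^{-k})+\tfrac12\|\mu^k-A\|_f^2-\tfrac12\|A\|_f^2.$$
Hence $V_k-V_{k+1}\ge\lambda2^{-k-1}-\frac12C^24^{-k-1}>0$, which is (A1). Also $\lim V_k=\lambda-\frac12\|A\|_f^2>0$.

Finally, let $\hat\mu=(2\lambda/L)(\varepsilon_{c_0}+\varepsilon_{c_1})$. Each $T_k$ is at distance at least $\rho$ from one of $c_0,c_1$. Hence $\int u_k\,d\hat\mu\ge2\lambda\ge g_k$, and $\hat\mu$ is feasible. Neither $P$ nor the $V_k$ depend on $L$, while $P(\hat\mu)\to0$ as $L\to\infty$. For large $L$ we therefore have $V(CQP)\le P(\hat\mu)<\lim V_k$. □

By (A1), this run is also a run of Algorithm W′ with $T_0=\emptyset$. Consequently, when $X$ has no isolated points, Condition S is equivalent to the validity, for all data, of either conclusion of Theorem 3.2.

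Our first example shows that (A1) cannot be omitted from Theorem 3.2(a), even for a strictly positive definite kernel.

**EXAMPLE 4.2.** Let $f$ be arbitrary and let $s_0,s_1,s_2\in X$ be distinct. Put $Y=\{1,2\}$, $g=1$, $\delta=1$, $\lambda=1+\max|f|$ and $h=\lambda-f(s_0,\cdot)$. Choose a continuous $\phi$ with
$$\phi(s_0,\cdot)=(1,1),\qquad\phi(s_1,\cdot)=(3,1),\qquad\phi(s_2,\cdot)=(1,3).$$
Then $(\varepsilon_{s_0},\lambda\varepsilon_1)$ is a Kuhn–Tucker pair for $\{s_0\}$ and for $\{s_0,s_2\}$, with violation $2\lambda$ at $s_1$. Likewise $(\varepsilon_{s_0},\lambda\varepsilon_2)$ is a Kuhn–Tucker pair for $\{s_0,s_1\}$, with violation $2\lambda$ at $s_2$. Starting from $T_1=\{s_0\}$, Algorithm W can therefore alternate between $\{s_0,s_1\}$ and $\{s_0,s_2\}$ forever.

The second example shows that Theorem 3.2 cannot be supplemented by an iteration bound that depends only on the data and $\delta$.

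**EXAMPLE 4.3.** Let $X=[0,4]$, $Y=\{0,1,2,3\}$, $g=1$ and $\delta=\frac12$, and let $f$ be arbitrary. Write $[i]$ for $i\bmod3$. For $0\le\tau\le\frac14$ and $i\in\{0,1,2\}$, prescribe
$$\phi(i+\tau,i)=1-2\tau,\quad\phi(i+\tau,[i+1])=1-\tau,\quad\phi(i+\tau,[i+2])=2,\quad\phi(i+\tau,3)=0,$$
$$\phi(3+\tau,i)=1-\tau,\quad\phi(3+\tau,3)=1,\quad\psi(i+\tau)=1,\quad\psi(3+\tau)=3.$$
Extend $\phi$ and $\psi$ continuously with $\psi\ge1$. Put $\lambda=1+\max|f|$ and $h=\lambda\psi-f(3,\cdot)$, so that $h>0$.

For $t\in(0,\frac14]$ and $k\ge1$, let $b=3+t$, $x_k=[k]+4^{-k}$ and $m_k=1-2\cdot4^{-k}$. Consider
$$\mu^1=\frac{\varepsilon_b}{1-t},\qquad\nu^1=\frac{3\lambda}{1-t}\,\varepsilon_0,$$
$$\mu^{k+1}=\varepsilon_b+\frac t{m_k}\,\varepsilon_{x_k},\qquad\nu^{k+1}=\frac\lambda{m_k}\,\varepsilon_{[k]}+\lambda\Big(3-\frac{1-t}{m_k}\Big)\varepsilon_3.$$
Each $\mu^k$ is feasible, and $r_k$ vanishes on the support of $\nu^k$.

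Suppose first that $f=0$. Then $p_k=0$ on $E_k$, $p_1(x_1)\ge5\lambda$, and
$$p_{k+1}(x_{k+1})=\lambda\Big(\frac2{m_k}-1\Big)>\lambda,\qquad p_{k+1}(x_{k-1})=-\frac{2\lambda\,4^{-k}}{m_k}<0\quad(k\ge2).$$
The values $V_1=3\lambda/(1-t)$ and $V_{k+1}=\lambda(3+t/m_k)$ decrease strictly. So $T_1=\{b\}$ starts an infinite run that satisfies (A1) and (A2), with only four constraints.

For general $f$, keep the measures $\mu^k$ and the supports of the $\nu^k$, and determine the weights of $\nu^k$ from the triangular system $p_k=0$ on $E_k$. As $t\to0$, the function $F\mu^k+h$ tends uniformly to $\lambda\psi$. For each fixed $k$, the weights of $\nu^k$ and the values of $p_k$ therefore differ by $o(1)$ from those above. Also
$$V_k-V_{k+1}=\int\big(\tfrac12F\mu^k+\tfrac12F\mu^{k+1}+h\big)\,d(\mu^k-\mu^{k+1}),$$
and $\mu^k-\mu^{k+1}$ has total variation $O(t)$. So $(V_k-V_{k+1})/t$ has the same positive limit as in the formulas above.

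Given $N$, a sufficiently small $t$ thus yields $N$ strictly decreasing iterations, on which Algorithms W and W′ (with $T_0=\emptyset$) agree. If $f$ satisfies Condition S, every run of Algorithm W′ on this one instance is finite by Corollary 3.3, but the lengths of these runs are unbounded.
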